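# An Application of Random Bags of Examples to Estimate Multi-Class Generalization Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform margin bounds for the 2-norm Multi-class SVM contain a logarithmic factor in the class size $k$. We replace this factor by a quantity computed from the inputs. Draw $k$ training inputs at random, and let $\omega_k(S)$ be the root mean square Gaussian width of the resulting bag. We prove a generalization bound of order $\Lambda\omega_k(S)/(\rho\sqrt m)$, where $\Lambda$ bounds the weights, $\rho$ is the margin and $m$ is the sample size. For every input domain of finite Gaussian width, this gives the rate $1/\sqrt m$ with no dependence on $k$. For the ball of radius $r$ in $\mathbb R^N$, we show that the worst-case Rademacher complexity has exact order $r\Lambda\sqrt{\min\{N,\log k,\log 2m\}/m}$. For every symmetric convex domain and large $k$ and $m$, the width bound is tight up to a factor $O(\log^2 2N)$.

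## 1 Introduction

Margin bounds control the risk of a linear predictor through the norm of its weights. In multi-class learning (MCL), the margin involves a maximum over the $k-1$ wrong labels, and the question is how much this maximum costs.

Suehiro [1] studied this question by a reduction to one-class multiple-instance learning (OCMIL), in which each example becomes a bag with one instance per wrong label. For inputs of norm at most $r$ and weights of Frobenius norm at most $\Lambda$, Theorem 2 of [1] states a complexity term of order $r\Lambda\log(k-1)/\sqrt m$. The bags in this reduction are all congruent up to scale, so their individual shapes say nothing about how the inputs are arranged.

Our key idea is to use a second kind of bag, made of *examples*. On average, a class attains the maximum on a $1/k$ fraction of the sample. An error in its weight vector therefore matters only on the worst $1/k$ fraction of the inputs. A maximum over $k$ random inputs measures this error up to a constant. This leads to

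$$
\omega_k(S)=\Big(\mathbb E\max_{1\le t\le k}\langle G,x_{i_t}\rangle^2\Big)^{1/2},
$$

where $G$ is a standard Gaussian vector and $i_1,\dots,i_k$ are independent uniform indices in $[m]$.

The contributions are as follows.

- We bound the generalization risk of Multi-class SVM with complexity term $O(\Lambda\omega_k(S)/(\rho\sqrt m))$ (Theorem 2). The quantity $\omega_k(S)$ is always $O(r\sqrt{\log k})$. It is also at most the Gaussian width of the input domain, whatever $k$ is. For example, the class size disappears for Gaussian and Laplace kernels on bounded subsets of a Euclidean space.
- For inputs in a Euclidean ball, we determine the worst-case Rademacher complexity up to an absolute constant, for all $N$, $k$ and $m$ (Theorem 3).
- For every symmetric convex domain in $\mathbb R^N$, we show that its Gaussian width determines the worst-case complexity for large $k$ and $m$, up to a factor $O(\log^2 2N)$ (Theorem 4).

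## 2 Related works

### 2.1 MIL

Multiple-instance learning (MIL) originates with Dietterich et al. [3]. Sabato and Tishby [4] proved Rademacher bounds that are logarithmic in the bag size and polylogarithmic in the sample size. These underlie the reduction in [1] and its extension by Suehiro and Takimoto [2].

### 2.2 MCL

For the SVM of Crammer and Singer [5], Gaussian comparison and vector contraction give a factor $\sqrt k$ [6, 7]. Covering arguments reduce it to powers of $\log k$ and $\log m$ [8, 9]. Bounds free of $k$ are known in expectation for the outputs of particular algorithms [9, 10], but these are not uniform over the hypothesis class.

Maxima of $k$ linear functions with unit-norm weights are closely related. Attias and Kontorovich [11] study them and record Zhivotovskiy's Rademacher bound $O(\log(m/k)\sqrt{k\log k/m})$. The recent preprint [12] proves the uniform deviation bound $O(\sqrt{k\log k/m})$ for $k$-means. It does so through a bound for such maxima, obtained by approximating the maximizer in stages. Our proof also approximates the maximizer in stages.

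### 2.3 Proof techniques

Chaining with mutual information is due to Asadi, Abbe and Verdú [13], and Liu [14] developed a rate-distortion form. Lemma 2 is in the spirit of the measure decompositions of Eldan [15] and of El Alaoui and Montanari [16]. Its proof uses the classical optimality conditions of Blahut [17] and Lindsay [18].

Our lower bound covers a random set by members of a sparse set system, as in work on $k$-fold unions [19]. It obtains a constant margin from the multiplication property of algebraic geometry codes, which has been used for secret sharing [20] and for gap inner-product problems [21].

## 3 Settings

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural. The $\rho$-margin loss is $\ell_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$.

### 3.1 Multi-class learning problem

Let $\mathcal X\subseteq\mathbb R^N$ and $k\ge2$. The sample $S=((x_i,y_i))_{i=1}^m$ is drawn i.i.d. from a distribution $D$ on $\mathcal X\times[k]$. For $W=(w_1,\dots,w_k)$, write $\|W\|^2=\sum_j\|w_j\|^2$ and $Wx=(\langle w_j,x\rangle)_{j\le k}$. The margin and the margin class are

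$$
h_W(x,y)=\langle w_y,x\rangle-\max_{j\ne y}\langle w_j,x\rangle,
\qquad
\hat{\mathcal H}^{\rm MC}=\{h_W:\|W\|\le\Lambda\}.
$$

The expected and empirical risks are

$$
R_{D,\rho}(W)=\mathbb E_D\,\ell_\rho(h_W(x,y)),
\qquad
\hat R_{S,\rho}(W)=\frac1m\sum_{i=1}^m\ell_\rho(h_W(x_i,y_i)).
$$

This is the Multi-class SVM setting of [1].

### 3.2 Complexity measures

**Definition 1 (Rademacher complexity).** For a class $\mathcal H$ and independent uniform signs $\sigma_i$, let

$$
\mathfrak R_S(\mathcal H)=\frac1m\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_i h(x_i,y_i).
$$

We use the following standard facts [22]. The complexity is subadditive over sums of classes and is unchanged by negation. Composition with an $L$-Lipschitz real function multiplies it by at most $L$. With probability at least $1-\delta$, every $W$ with $\|W\|\le\Lambda$ satisfies

$$
R_{D,\rho}(W)\le\hat R_{S,\rho}(W)+\frac2\rho\mathfrak R_S(\hat{\mathcal H}^{\rm MC})+3\sqrt{\frac{\log(2/\delta)}{2m}}. \tag{1}
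$$

**Definition 2 (Width of a random bag).** The Gaussian width of $B\subseteq\mathbb R^N$ is $\omega(B)=(\mathbb E\sup_{x\in B}\langle G,x\rangle^2)^{1/2}$. Let $\mathbf B=\{x_{i_1},\dots,x_{i_k}\}$, with independent uniform indices in $[m]$. We set $\omega_k(S)^2=\mathbb E\,\omega(\mathbf B)^2$.

Clearly,

$$
\frac1m\sum_i\|x_i\|^2=\omega_1(S)^2\le\omega_k(S)^2\le\omega(\mathcal X)^2. \tag{2}
$$

If all $\|x_i\|\le r$, then

$$
\omega_k(S)^2\le r^2\min\{N,\ 4\log 2k,\ 4\log 2m\}. \tag{3}
$$

The first bound follows from $\mathbb E\|G\|^2=N$. The others follow from Jensen's inequality, $|\mathbf B|\le\min\{k,m\}$, and $\mathbb E\exp(\langle G,x_i\rangle^2/4r^2)\le\sqrt2$.

## 4 One-class multiple-instance learning with symmetric bags

### 4.1 Problem setting

Let $A$ be a finite subset of the unit $\ell_1$-ball of $\mathbb R^k$ that is closed under permutations of coordinates. Associate with $x$ the bag $\{(u_1x,\dots,u_kx):u\in A\}$. The MIL score of $W$ is its largest inner product with an instance of this bag. It equals $\Phi(Wx)$, where $\Phi(z)=\max_{u\in A}\langle u,z\rangle$.

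More generally, call $\Phi:\mathbb R^k\to\mathbb R$ *admissible* if it is convex, invariant under permutations of coordinates, and 1-Lipschitz for the $\ell_\infty$-norm.

### 4.2 Complexity bound

**Theorem 1.** For all $x_1,\dots,x_m\in\mathbb R^N$ and all admissible $\Phi_1,\dots,\Phi_m$,

$$
\frac1m\mathbb E\sup_{\|W\|\le\Lambda}\sum_{i=1}^m\sigma_i\Phi_i(Wx_i)\le\frac{C\Lambda\,\omega_k(S)}{\sqrt m}.
$$

We may assume $\omega_k(S)>0$, since otherwise all inputs vanish. The proof uses two lemmas. The first converts the width of a random bag into a distribution of test directions.

**Lemma 1.** There is a finitely supported probability measure $\nu$ on the unit sphere, depending only on the inputs and $k$, with the following property. For every seminorm $p$ and all $u_1,\dots,u_m\in[0,1]$ with average $\tau$,

$$
\frac1m\sum_i u_i\,p(x_i)^2\le C\max\{\tau,1/k\}\,\omega_k(S)^2\Big(1+\log\int e^{p(v)^2}d\nu(v)\Big).
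$$

*Proof.* Let $B$ be finite with $\omega(B)>0$, and let $T=B\cup\{0\}$. The majorizing measure theorem [23, Theorem 2.4.1] provides sets $T_n\subseteq T$ with $|T_0|=1$, $|T_n|\le2^{2^n}$, and

$$
\max_{x\in T}\sum_{n\ge0}2^{n/2}\operatorname{dist}(x,T_n)\le C\,\mathbb E\max_{x\in T}\langle G,x\rangle\le C\omega(B).
$$

Since $\max_{x\in B}\|x\|\le\omega(B)$, we may take $T_0=\{0\}$. We may also take $T_n=T$ for large $n$.

For $n\ge1$, let $V_n$ consist of the normalized nonzero differences between a point of $T_n$ and a point of $T_{n-1}$. Give each element of $V_n$ mass $2^{-n}2^{-2^{n+1}}$, which is at least $e^{-2^{n+1}}$. The total mass over all $n$ is at most one. Normalize it to a probability measure $\nu_B$.

Put $L_B=\log\int e^{p^2}d\nu_B\ge0$. Each $v\in V_n$ satisfies

$$
p(v)^2\le2^{n+1}+L_B\le2^{n+1}(1+L_B).
$$

Write $x\in B$ as the telescoping sum of differences of its nearest points in $T_0,T_1,\dots$. The triangle inequality gives

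$$
\max_{x\in B}p(x)^2\le C\omega(B)^2(1+L_B).
$$

Now set $\nu=\mathbb E[\omega(\mathbf B)^2\nu_{\mathbf B}]/\omega_k(S)^2$. By concavity of the logarithm,

$$
\mathbb E\max_{x\in\mathbf B}p(x)^2\le C\omega_k(S)^2\Big(1+\log\int e^{p^2}d\nu\Big). \tag{4}
$$

Finally, let $F(t)$ be the fraction of indices with $p(x_i)^2>t$. Since $\min\{1,kF\}\le2(1-(1-F)^k)$,

$$
\frac1m\sum_i u_i\,p(x_i)^2\le\int_0^\infty\min\{\tau,F(t)\}\,dt\le2\max\{\tau,1/k\}\,\mathbb E\max_{x\in\mathbf B}p(x)^2.
$$

Combining this with (4) proves the lemma. ∎

The second lemma makes a random vector conditionally subgaussian by revealing a controlled amount of information. We write $I$ for mutual information and $H$ for entropy.

**Lemma 2.** Let $X$ be a finitely valued random vector and let $t>0$. There is a finitely valued $Y$, jointly distributed with $X$, such that $\mathbb E[X\mid Y]=Y$,

$$
\mathbb E\big[e^{\langle\theta,X-Y\rangle}\mid Y\big]\le e^{\|\theta\|^2/2t}\quad\text{for all }\theta,
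\qquad
I(X;Y)\le\frac t2\,\mathbb E\|Y-\mathbb EX\|^2.
$$

*Proof.* Regard $\kappa_y(x)=e^{-t\|x-y\|^2/2}$ as a function on the support of $X$. The convex hull of all the $\kappa_y$ together with $0$ is compact. Let $Z$ maximize $\mathbb E\log Z(X)$ over this hull. Then $Z$ is positive and is a finite mixture $\sum_y\pi(y)\kappa_y$. The weights sum to one, since otherwise we could scale $Z$ up.

Differentiating from $Z$ toward $\kappa_y$ gives

$$
\mathbb E[\kappa_y(X)/Z(X)]\le1\quad\text{for every }y. \tag{5}
$$

The $\pi$-average of the left side is one, so equality holds whenever $\pi(y)>0$. Define

$$
\mathbb P(Y=y\mid X=x)=\pi(y)\kappa_y(x)/Z(x).
$$

Then $Y$ has law $\pi$. Given $Y=y$, the law of $X$ has density $\kappa_y/Z$ with respect to its unconditional law.

We have $\kappa_{y+\theta/t}(x)=\kappa_y(x)e^{\langle\theta,x-y\rangle-\|\theta\|^2/2t}$. Hence (5) at $y+\theta/t$ is the claimed exponential bound. Expanding it at $\theta=0$ gives $\mathbb E[X\mid Y]=Y$.

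Finally, optimality gives $\mathbb E\log Z(X)\ge\mathbb E\log\kappa_{\mathbb EX}(X)$. Therefore

$$
I(X;Y)=\mathbb E\log\frac{\kappa_Y(X)}{Z(X)}
\le\frac t2\big(\mathbb E\|X-\mathbb EX\|^2-\mathbb E\|X-Y\|^2\big)
=\frac t2\,\mathbb E\|Y-\mathbb EX\|^2.\qquad∎
$$

### 4.3 Proof of Theorem 1

By rescaling the inputs, assume $\Lambda=1$. Put $f_i(W)=\Phi_i(Wx_i)$ and $f=(f_1,\dots,f_m)$. Take $\nu$ from Lemma 1. Choose orthonormal coordinates, indexed by $a\in[N]$, in which $\int vv^\top d\nu$ is diagonal. Its diagonal entries $\lambda_a$ sum to one.

We reveal a maximizer in stages. Each class starts at its own stage, determined by its norm and by how often it affects the scores. This lets us average over classes instead of taking a union bound.

**Step 1: starting stages.** For each sign vector $\sigma$, fix a maximizer $W$ of $\langle\sigma,f(W)\rangle$ over the unit ball. Also fix a subgradient $(u_{ij})_{j\le k}$ of $\Phi_i$ at $Wx_i$. The Lipschitz condition gives $\sum_j|u_{ij}|\le1$. Let $\tau_j=\frac1m\sum_i|u_{ij}|$. Define integers $b_j\ge1$ and weights $\alpha_j=4^{-b_j}$ by

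$$
\alpha_j<\max\{\tau_j,\|w_j\|^2,1/k\}\le4\alpha_j.
$$

Then $\sum_j\alpha_j\le3$.

Because the $\Phi_i$ are symmetric, we may permute the classes and the subgradient coordinates together, separately for each $\sigma$. We do this so that $b_1\le\dots\le b_k$. All these objects are now functions of $\sigma$.

Let $k_l=|\{j:b_j\le l\}|$, so that $k_l\le3\cdot4^l$. The numbers $k_1,\dots,k_l$ determine which classes have $b_j\le l$, and they determine $b_j$ for those classes.

**Step 2: the information revealed.** Put $\mu_{ja}=\alpha_j\lambda_a$, so that $\sum_{j,a}\mu_{ja}\le3$. For $l\ge1$, let $Q_l$ record $k_1,\dots,k_l$ and the integers

$$
\big\lfloor4^l\sqrt{\mu_{ja}}\,w_{ja}\big\rfloor
\quad\text{for all }(j,a)\text{ with }4^l\mu_{ja}\ge1. \tag{6}
$$

Such pairs have $b_j\le l$. Their list and their values $\mu_{ja}$ are therefore determined by $k_1,\dots,k_l$.

Encode the counts uniformly, and encode an integer $n$ with the subprobability $1/(3(1+|n|)^2)$. Entropy is at most expected code length, so

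$$
H(Q_l)\le Cl^2+C\,\mathbb E\sum_{j,a:\,4^l\mu_{ja}\ge1}\Big(1+\log(4^l\mu_{ja})+\frac{|w_{ja}|}{\sqrt{\mu_{ja}}}\Big).
$$

Here we used $\log(1+tz)\le\log t+z$ for $t\ge1$ and $z\ge0$. Summing over $l$ and applying Cauchy–Schwarz gives

$$
\sum_{l\ge1}4^{-l}H(Q_l)\le C+C\,\mathbb E\sum_{j,a}\big(\mu_{ja}+\sqrt{\mu_{ja}}\,|w_{ja}|\big)\le C. \tag{7}
$$

We now construct finite sigma-fields $\mathcal F_l$, starting from the trivial field $\mathcal F_0$. Let $\mathcal G_l$ be generated by $\mathcal F_{l-1}$ and $Q_l$. On each atom of $\mathcal G_l$, apply Lemma 2 to the conditional law of $W$ with $t=4^l$. Draw the resulting $Y_l$ independently of $\sigma$, given $W$ and $\mathcal G_l$. Let $\mathcal F_l$ be generated by $\mathcal G_l$ and $Y_l$.

Write $\mathbb E_l$ for conditional expectation given $\mathcal F_l$, and put $Y_0=\mathbb EW$. Then $Y_l=\mathbb E_lW$, and

$$
\mathbb E_l\,e^{\langle\Theta,W-Y_l\rangle}\le\exp\big(4^{-l}\|\Theta\|^2/2\big)
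\quad\text{for all }\Theta\text{ and }l\ge0. \tag{8}
$$

For $l=0$ this is Hoeffding's lemma. In particular $\mathbb E\|W-Y_l\|^2\le kN4^{-l}$, so $Y_l\to W$ almost surely and in $L_2$.

Let $I_l=I(\sigma;\mathcal F_l)$. The chain rule, Lemma 2 and orthogonality of martingale increments give

$$
I_l-I_{l-1}\le H(Q_l)+I(W;Y_l\mid\mathcal G_l)\le H(Q_l)+\frac{4^l}2\,\mathbb E\|Y_l-Y_{l-1}\|^2.
$$

Also $\sum_l\mathbb E\|Y_l-Y_{l-1}\|^2\le1$. Together with (7), this yields

$$
\sum_{l\ge1}4^{-l}I_l=\frac43\sum_{l\ge1}4^{-l}(I_l-I_{l-1})\le C. \tag{9}
$$

**Step 3: chaining.** Independence of the signs and Pinsker's inequality give

$$
I_l\ge\sum_iI(\sigma_i;\mathcal F_l)\ge\tfrac12\mathbb E\|\mathbb E_l\sigma\|^2.
$$

Put $\phi_l=\mathbb E_lf(W)$. Since $f$ is Lipschitz, $\phi_l\to f(W)$ in $L_2$. Moreover $\mathbb E\langle\sigma,\phi_0\rangle=0$. By Cauchy–Schwarz and (9),

$$
\mathbb E\langle\sigma,f(W)\rangle
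=\sum_{l\ge0}\mathbb E\langle\mathbb E_{l+1}\sigma,\phi_{l+1}-\phi_l\rangle
\le C\sqrt V,
\quad\text{where }V=\sum_{l\ge0}4^l\,\mathbb E\|f(W)-\phi_l\|^2. \tag{10}
$$

It remains to prove $V\le Cm\,\omega_k(S)^2$.

Given $\mathcal F_l$, draw $W'$ from the conditional law of $W$, independently of $\sigma$. Exchangeability, the subgradient inequality and $\sum_j|u_{ij}|\le1$ give

$$
\mathbb E(f_i(W)-\phi_{l,i})^2
=\mathbb E(f_i(W)-f_i(W'))_+^2
\le\mathbb E\sum_j|u_{ij}|\langle w_j-w_j',x_i\rangle^2.
$$

Put $e_j^l=w_j-\mathbb E_lw_j$. Integrating out $W'$, we obtain

$$
V\le\mathbb E\sum_{j,i}|u_{ij}|P_j(x_i)^2,
\quad\text{where }
P_j(v)^2=\sum_{l\ge0}4^l\big(\langle e_j^l,v\rangle^2+\mathbb E_l\langle e_j^l,v\rangle^2\big). \tag{11}
$$

Let $p_j(v)^2$ be the part of this last sum with $l\ge b_j$. For the other part, note that

$$
\|e_j^l\|^2+\mathbb E_l\|e_j^l\|^2\le2\|w_j\|^2+2\mathbb E_l\|w_j\|^2\le8(\alpha_j+\mathbb E_l\alpha_j).
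$$

For unit vectors $v$ it follows that

$$
P_j(v)^2\le U_j+p_j(v)^2,
\qquad
U_j=8\sum_{0\le l<b_j}4^l(\alpha_j+\mathbb E_l\alpha_j). \tag{12}
$$

The event $\{b_j>l\}$ belongs to $\mathcal F_l$. Conditional Jensen therefore gives $\mathbb E[\mathbf 1_{b_j>l}\,\alpha_j\mathbb E_l\alpha_j]\le\mathbb E[\mathbf 1_{b_j>l}\,\alpha_j^2]$. Thus

$$
\mathbb E\sum_j\alpha_jU_j\le16\,\mathbb E\sum_j\alpha_j^2\sum_{0\le l<b_j}4^l\le16. \tag{13}
$$

**Step 4: an exponential moment.** Define a measure on triples (outcome, $j$, $v$) by

$$
\mathbb M[\psi]=\mathbb E\sum_j\alpha_j\int\psi\,d\nu(v).
$$

Its total mass is at most 3. We claim that

$$
\mathbb M\big[e^{p_j(v)^2/408}\big]\le C. \tag{14}
$$

Let $\Delta_j^l=\mathbb E_{l+1}w_j-\mathbb E_lw_j$, and define the nonnegative quadratic form

$$
D_j^l(v)=4^l\big(\langle\Delta_j^l,v\rangle^2+\mathbb E_l\langle e_j^l,v\rangle^2\big).
$$

We have $2^le_j^l=\sum_{n\ge0}2^{-n}\,(2^{l+n}\Delta_j^{l+n})$. The triangle inequality in $\ell_2$ therefore gives $p_j(v)^2\le4\sum_{l\ge b_j}D_j^l(v)$.

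Fix an integer $s\ge1$. For $n\ge0$, split $v=v_n^-+v_n^0+v_n^+$ by coordinates, according to whether $4^n\lambda_a$ lies below, inside or above $[4^{-s},4^s]$. For $\bullet\in\{-,0,+\}$, put

$$
Z^\bullet=\sum_{l\ge b_j}D_j^l(v^\bullet_{l-b_j}).
$$

Then

$$
p_j(v)^2\le12(Z^-+Z^0+Z^+). \tag{15}
$$

*The outer parts.* Note that $4^{l-b_j}\lambda_a=4^l\mu_{ja}$. Define

$$
\mathcal L^-_{ja}=\{l\ge b_j:4^l\mu_{ja}<4^{-s}\},
\qquad
\mathcal L^+_{ja}=\{l\ge b_j:4^l\mu_{ja}>4^s\}.
$$

The variables $\mu_{ja}\mathbf 1\{l\in\mathcal L^\pm_{ja}\}$ are $\mathcal F_l$-measurable. The matrix $\int vv^\top d\nu$ is diagonal, and $\mathbb E_l(\Delta_{ja}^l)^2\le\operatorname{Var}(w_{ja}\mid\mathcal F_l)$. Hence

$$
\mathbb M[Z^\pm]\le2\,\mathbb E\sum_{j,a}\sum_{l\in\mathcal L^\pm_{ja}}4^l\mu_{ja}\operatorname{Var}(w_{ja}\mid\mathcal F_l).
$$

For $Z^-$, bound the variance by $\mathbb E_lw_{ja}^2$, and remove $\mathbb E_l$ using the measurability just noted. Summing the geometric series gives

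$$
\mathbb M[Z^-]\le\tfrac83\,4^{-s}\,\mathbb E\|W\|^2.
$$

For $Z^+$, the record (6) confines $w_{ja}$ to a known interval of length $4^{-l}\mu_{ja}^{-1/2}$. Each summand is then at most $4^{-l}$, and

$$
\mathbb M[Z^+]\le\tfrac83\,4^{-s}\,\mathbb E\sum_{j,a}\mu_{ja}.
$$

By Markov's inequality,

$$
\mathbb M\{Z^-+Z^+>1\}\le11\cdot4^{-s}. \tag{16}
$$

*The middle part.* Let $z$ be deterministic with $\|z\|\le1$, and put $X=2^l\langle\Delta_j^l,z\rangle$. By (8) and conditional Jensen, $\mathbb E_le^{tX}\le e^{t^2\|z\|^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/2)$ gives

$$
\mathbb E_le^{X^2/4}\le(1-\|z\|^2/2)^{-1/2}\le e^{\|z\|^2/2}.
$$

Inequality (8) also gives $4^l\mathbb E_l\langle e_j^l,z\rangle^2\le\|z\|^2$. Consequently

$$
\mathbb E_l\,e^{D_j^l(z)/4}\le e^{\|z\|^2}. \tag{17}
$$

Fix $j$, a unit vector $v$ and an integer $b$, and work on the event $\{b_j=b\}\in\mathcal F_b$. The vectors $v^0_{l-b}$ are deterministic. Each coordinate of $v$ occurs in at most $2s+1$ of them, so their squared norms sum to at most $2s+1$. The form $D_j^l$ is $\mathcal F_{l+1}$-measurable. Iterating (17) and using monotone convergence gives $\mathbb E_be^{Z^0/4}\le e^{2s+1}$ on this event.

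Since $\alpha_j=4^{-b}$ there, we get $\mathbb M[e^{Z^0/4}]\le3e^{2s+1}$. Hence $\mathbb M\{Z^0>16s\}\le3e^{-s}$. Combining this with (15) and (16),

$$
\mathbb M\{p_j(v)^2>204s\}\le14e^{-s}\qquad(s=1,2,\dots).
$$

Summing these tails proves (14).

**Step 5: conclusion.** Apply Lemma 1 to the seminorm $P_j/\sqrt{408}$ with weights $|u_{ij}|$. Formally, we apply it to the partial sums in (11) and use monotone convergence. By (12), $\max\{\tau_j,1/k\}\le4\alpha_j$ and $\log t\le t$,

$$
\frac1m\sum_i|u_{ij}|P_j(x_i)^2
\le C\omega_k(S)^2\,\alpha_j\Big(1+U_j+\int e^{p_j(v)^2/408}d\nu(v)\Big).
$$

Sum over $j$ and take expectations. By (11), (13) and (14), we have $V\le Cm\,\omega_k(S)^2$. The theorem follows from (10). ∎

## 5 Connection between OCMIL and MCL

### 5.1 Symmetric bags for MCL

The bag in [1] singles out the correct label, so it is not symmetric. We use two symmetric bags instead. Let $z_{(1)}\ge z_{(2)}$ be the two largest coordinates of $z\in\mathbb R^k$, and put

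$$
\Psi_1(z)=z_{(1)},
\qquad
\Psi_2(z)=\max_{j\ne j'}\frac{z_j+z_{j'}}2=\frac{z_{(1)}+z_{(2)}}2.
$$

Both functions are admissible. For every label $y$,

$$
z_y-\max_{j\ne y}z_j=2z_y-2\Psi_2(z)+\big(2\Psi_2(z)-\Psi_1(z)-z_y\big)_+. \tag{18}
$$

Indeed, if $z_y=z_{(1)}$, both sides equal $z_{(1)}-z_{(2)}$. Otherwise $z_y\le z_{(2)}$, and both sides equal $z_y-z_{(1)}$.

### 5.2 Generalization bound of Multi-class SVM

**Theorem 2 (Main theorem).** For every sample,

$$
\mathfrak R_S(\hat{\mathcal H}^{\rm MC})\le\frac{C\Lambda\,\omega_k(S)}{\sqrt m}.
$$

Consequently, for every distribution $D$, every $\rho>0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $W$ with $\|W\|\le\Lambda$ satisfy

$$
R_{D,\rho}(W)\le\hat R_{S,\rho}(W)+\frac{C\Lambda\,\omega_k(S)}{\rho\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

Both statements remain true with $\omega_k(S)$ replaced by $\omega(\mathcal X)$, which does not depend on $k$.

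*Proof.* The class $(x,y)\mapsto\langle w_y,x\rangle$ is linear in $W$, with feature norm $\|x\|$. Its Rademacher complexity $\mathfrak R_0$ is at most $\Lambda\omega_1(S)/\sqrt m$. By Theorem 1, the complexities $\mathfrak R_1$ and $\mathfrak R_2$ of $\Psi_1(Wx)$ and $\Psi_2(Wx)$ are at most $C\Lambda\omega_k(S)/\sqrt m$.

Subadditivity and contraction, applied to (18), give

$$
\mathfrak R_S(\hat{\mathcal H}^{\rm MC})\le3\mathfrak R_0+\mathfrak R_1+4\mathfrak R_2.
$$

Now use (2) and (1). ∎

## 6 Lower bounds

### 6.1 Euclidean balls

**Theorem 3.** Let $\mathcal X$ be the centered ball of radius $r$ in $\mathbb R^N$.

(i) For all $N\ge1$, $k\ge2$ and $m\ge1$, up to absolute constant factors,

$$
\sup_{S\in(\mathcal X\times[k])^m}\mathfrak R_S(\hat{\mathcal H}^{\rm MC})\asymp r\Lambda\sqrt{\frac{\min\{N,\log k,\log2m\}}m}.
$$

(ii) Let $d=\min\{N,\log k\}$ and suppose $\rho\ge r\Lambda e^{-cd}$. Then some distribution $D$ on $\mathcal X\times[k]$ satisfies

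$$
\liminf_{m\to\infty}\sqrt m\;\mathbb E\sup_{\|W\|\le\Lambda}\big(R_{D,\rho}(W)-\hat R_{S,\rho}(W)\big)\ge\frac{c\,r\Lambda\sqrt d}\rho.
$$

Both parts use the following construction.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. Let $n\in\{11,11^2,\dots\}$ satisfy $C_0n\le\min\{N,\log k\}$. Then there are a set $\Omega\subset\mathbb R^N$ of $T$ vectors of norm $r$ and a number $\gamma>0$ with

$$
144\le T\le e^{C_0n}/5,
\qquad
\gamma\le r\Lambda e^{-n},
\qquad
\gamma\sqrt T\ge c\,r\Lambda\sqrt n.
$$

Moreover, a randomized rule assigns to each $J\subseteq\Omega$ a subset $J'\subseteq J$ and weights $\|W\|\le\Lambda$ such that

$$
h_W(x,1)=\gamma\,\mathbf 1\{x\notin J'\}\qquad(x\in\Omega).
$$

If $J$ is a uniformly random subset, then $\mathbb E|J'|\ge T/6$.

*Proof.* Let $q=121$. For each $n\in\{11,11^2,\dots\}$, the tower of Garcia and Stichtenoth [24] contains a function field over $\mathbb F_q$ with genus at most $n$ and at least $10n$ rational places. Choose distinct rational places $P_0,P_1,\dots,P_{8n}$. Let $L_1$ and $L_2$ be the Riemann–Roch spaces of the divisors $2nP_0$ and $4nP_0$. Then

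$$
q^{n+1}\le|L_1|\le|L_2|\le q^{4n+1}.
$$

Products of two elements of $L_1$ lie in $L_2$, and a nonzero element of $L_2$ has at most $4n$ zeros.

*Points and lines.* Fix $U\subseteq L_1$ with $|U|=n$. The points are the pairs $(u,v)\in U\times L_2$, so there are $T=n|L_2|$ of them. For $(\alpha,\beta)\in L_2\times L_1$, define the line $\{(u,\alpha+u\beta):u\in U\}$. Each line has $n$ points, and each point lies on $|L_1|$ lines. Two distinct lines share at most one point, since we are working in a field.

*Embedding.* Use coordinates indexed by $(t,a,b)\in[8n]\times\mathbb F_q^2$. Represent $(u,v)$ by the vector that equals $r/\sqrt{8n}$ at the coordinates $(t,u(P_t),v(P_t))$ and vanishes elsewhere. These vectors are distinct, and they form $\Omega$.

Represent the line $(\alpha,\beta)$ by the unit vector with entries $\pm1/(q\sqrt{8n})$, where the sign is positive exactly when $b=\alpha(P_t)+a\beta(P_t)$. An incident point and line have inner product $r/q$. For a non-incident pair, $v-\alpha-u\beta$ vanishes at no more than half of the $8n$ places, so the inner product is at most zero. The unit vector with all entries $+1/(q\sqrt{8n})$ has inner product $r/q$ with every point.

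Choose $C_0$ so that $8q^2\le C_0$ and $5T\le e^{C_0n}$ for all $n$. Then the construction fits in $\mathbb R^N$, and $k\ge5|L_2|$.

*The rule.* Keep each line contained in $J$ independently with probability $2^{n-1}/|L_1|$. If more than $4|L_2|$ lines are kept, discard all of them. Let $J'$ be the union of the remaining lines.

For uniform $J$, the expected number of lines initially kept is $|L_2|/2$. Discarding therefore has probability at most $1/8$. Given $x\in J$, the lines through $x$ are otherwise disjoint, so they are initially kept independently, each with probability $1/|L_1|$. Hence

$$
\mathbb P(x\in J')\ge\tfrac12(1-e^{-1})-\tfrac18>\tfrac16.
$$

Assign the all-positive unit vector to class 1. Assign the vectors of the remaining lines to distinct other classes. Give weight zero to the unused classes, of which there is at least one. Multiply all weights by $\Lambda/\sqrt{5|L_2|}$.

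Then $\|W\|\le\Lambda$, and the margin has the stated form with $\gamma=r\Lambda/(q\sqrt{5|L_2|})$. This value satisfies both inequalities for $\gamma$. ∎

*Proof of Theorem 3.* (i) The upper bound follows from Theorem 2 and (3). Put $d'=\min\{N,\log k,\log2m\}$.

Suppose first that $d'<11C_0$. Take a unit vector $v$ and let every example be $(rv,1)$. Use $w_1=\pm\Lambda v$, with all other weights zero. Khintchine's inequality gives complexity at least $r\Lambda/\sqrt{2m}$, which suffices.

Otherwise, take the largest power $n$ of 11 with $C_0n\le d'$, and apply Lemma 3. Then $n\ge d'/(11C_0)$ and $T\le m$. Repeat each point of $\Omega$ exactly $\lfloor m/T\rfloor$ times, fill the rest of the sample with zero inputs, and give every input label 1.

Let $\xi_x$ be the sum of the Rademacher signs on the copies of $x$. Let $J=\{x:\xi_x<0\}$, deciding zero sums by fair coins. This set is uniform and independent of $(|\xi_x|)_x$. Also $\mathbb E|\xi_x|\ge\sqrt{m/(4T)}$. Since $\mathbb E\sum_x\xi_x=0$,

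$$
m\,\mathfrak R_S(\hat{\mathcal H}^{\rm MC})
\ge\gamma\,\mathbb E\sum_{x\in J'}|\xi_x|
\ge\frac{\gamma\sqrt{mT}}{12}
\ge c\,r\Lambda\sqrt{md'}.
$$

(ii) Take the constant in the hypothesis to be at most $1/(11C_0)$.

If $d<11C_0$, then $\rho\ge r\Lambda/3$. Let $x$ be uniform on $\{0,rv\}$, with label 1. Use $w_1\in\{0,\Lambda v/3\}$, with all other weights zero. The supremum is at least $\frac{r\Lambda}{3\rho}(\hat p-\frac12)_+$, where $\hat p$ is the empirical frequency of $rv$. The claim follows from the central limit theorem.

Otherwise, apply Lemma 3 with the largest permitted $n$. Let $x$ be uniform on $\Omega$, with label 1. We have $\gamma\le\rho$, so the weights in the lemma satisfy

$$
R_{D,\rho}(W)-\hat R_{S,\rho}(W)=\frac\gamma\rho\sum_{x\in J'}\Big(\frac1T-\hat p_x\Big),
$$

where $\hat p_x$ is the empirical frequency of $x$.

The vector $\sqrt m(1/T-\hat p_x)_x$ has bounded second moments. It converges in law to $T^{-1/2}(\xi_x-\bar\xi)_x$, where the $\xi_x$ are now independent standard Gaussians with average $\bar\xi$. The expected maximum over the finitely many possible $J'$ therefore converges too. Choosing $J=\{x:\xi_x>0\}$ bounds the limit below by

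$$
\frac\gamma{\rho\sqrt T}\Big(\frac T6\,\mathbb E|\xi_x|-T\,\mathbb E|\bar\xi|\Big)
=\frac\gamma\rho\sqrt{\frac2\pi}\Big(\frac{\sqrt T}6-1\Big)
\ge\frac{c\,r\Lambda\sqrt d}\rho.\qquad∎
$$

### 6.2 General convex domains

**Theorem 4.** Let $\mathcal X\subset\mathbb R^N$ be an origin-symmetric convex body, and let $k,m\ge e^N$. Then

$$
\frac{c\Lambda\,\omega(\mathcal X)}{\log^2(2N)\sqrt m}
\le\sup_{S\in(\mathcal X\times[k])^m}\mathfrak R_S(\hat{\mathcal H}^{\rm MC})
\le\frac{C\Lambda\,\omega(\mathcal X)}{\sqrt m}.
$$

*Proof.* The upper bound is Theorem 2. For the lower bound, we find a projection of $\mathcal X$ that contains a large ball, by a standard argument from convex geometry. Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\mathcal X$. We use two known results.

- **Pisier's inequality** [25, Chapter 2]. If $z:\mathbb R^N\to\mathcal X$ is measurable and $A=\mathbb E[z(G)G^\top]$, then $\mathbb E\|AG\|_{\mathcal X}\le C\log2N$.
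- **The low $M^*$-estimate** [26; 25, Chapter 5]. For a symmetric convex body $L\subset\mathbb R^n$, there is a subspace $F$ with $\dim F\ge n/2$ such that $L\cap F$ lies in the centered ball of radius $Cn^{-1/2}\,\mathbb E\max_{y\in L}\langle G,y\rangle$.

Let $z(G)$ maximize $\langle G,x\rangle$ over $\mathcal X$. Then $\operatorname{tr}A=\mathbb E\max_{x\in\mathcal X}\langle G,x\rangle$. If $r=\max_{x\in\mathcal X}\|x\|$, this maximum has mean at least $r\sqrt{2/\pi}$. Its variance is at most $r^2$ by the Gaussian Poincaré inequality. Thus $\operatorname{tr}A\ge c\,\omega(\mathcal X)$.

The singular values $s_1\ge\dots\ge s_N$ of $A$ sum to at least $\operatorname{tr}A$. Some $n$ therefore satisfies $ns_n\ge c\,\omega(\mathcal X)/\log2N$. Let $E$ be the span of the first $n$ left singular vectors, and let $G_E$ be standard Gaussian in $E$. The vector $AG$ is distributed as $s_nG_E$ plus an independent centered Gaussian. Jensen's inequality gives

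$$
\mathbb E\|G_E\|_{\mathcal X}\le C\log(2N)/s_n.
$$

Apply the low $M^*$-estimate to the polar of $\mathcal X\cap E$ within $E$, and then take polars within the resulting subspace $F$. This shows that the orthogonal projection of $\mathcal X$ onto $F$ contains the centered ball of radius $r'=cs_n\sqrt n/\log2N$.

A sample in this ball can be lifted to $\mathcal X$ without changing the scores of weights in $F$. Since $\dim F\le N\le\min\{\log k,\log2m\}$, Theorem 3(i) gives complexity at least

$$
c\Lambda r'\sqrt{\frac{\dim F}m}\ge\frac{c\Lambda\,\omega(\mathcal X)}{\log^2(2N)\sqrt m}.\qquad∎
$$

## 7 Comparison with the existing bounds

The table gives the order of the factor multiplying $r\Lambda/(\rho\sqrt m)$. Dependence on $r\Lambda/\rho$ inside the logarithms of earlier bounds is omitted.

| Bound | Factor |
|---|---|
| Lei et al. [6], Maurer [7] | $\sqrt k$ |
| Suehiro [1], as stated | $\log(k-1)$ |
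| The same reduction with its logarithms in $m$ written out [2] | $\log(mk)\log m$ |
| Lei et al. [8] | $\log^{3/2}(mk)$ |
| Mustafa et al. [9] | $\sqrt{\log(mk)}\,\log m$ |
| **Theorem 2** | $\omega_k(S)/r\le2\sqrt{\min\{N,\log2k,\log2m\}}$ |

For maxima of $k$ unit-norm linear functions on the unit ball, Theorem 1 with $\Lambda=\sqrt k$ gives $C\omega_k(S)\sqrt{k/m}$. This is never larger in order than the rate $\sqrt{k\log k/m}$ of [12], and it is smaller whenever $\omega_k(S)=o(\sqrt{\log k})$.

Theorem 2 cannot be obtained by inserting into [1] a dimension-free MIL bound that depends only on the shapes of the individual bags. All inputs of norm $r$ produce congruent bags. By the construction in Theorem 3, any such bound must pay at least $c\sqrt{\log k}$ for large $m$, even on domains where Theorem 2 pays a constant.

## 8 Discussion

### 8.1 Non-linear case

Let $K$ be a kernel with feature map $\varphi$. Projecting the weights onto the span of the training features shows that Theorems 1 and 2 hold unchanged. In this case

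$$
\omega_k(S)^2=\mathbb E\max_{t\le k}\xi_{i_t}^2,
$$

where $\xi$ is a centered Gaussian vector whose covariance is the kernel matrix. This quantity can be estimated by simulation without the labels.

Suppose that the inputs lie in the unit ball of $\mathbb R^d$ and $K(x,x)\le1$. Suppose also that $\|\varphi(x)-\varphi(x')\|\le L\|x-x'\|^\beta$ for some $\beta\in(0,1]$. The feature set has covering numbers at most $(1+2(L/\varepsilon)^{1/\beta})^d$. Dudley's entropy bound [23] then gives the complexity term

$$
O\Big(\frac\Lambda\rho\sqrt{\frac{d\log(2+L)}{\beta m}}\Big)
$$

for every number of classes. This covers the Gaussian kernel ($\beta=1$) and the Laplace kernel ($\beta=1/2$), although their feature spaces have infinite dimension.

### 8.2 Generality and limits of the technique

The function $\log\sum_je^{z_j}$ is admissible. The Rademacher bound of Theorem 2 therefore also holds for the multinomial logistic loss. We have not treated the top-rank problem of [1].

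Our lower bounds concern the worst sample in a domain, and $\omega_k(S)$ is not tight for every sample. For example, orthonormal inputs have complexity at most $2\Lambda/\sqrt m$ by Cauchy–Schwarz, while $\omega_k(S)$ grows like $\sqrt{\log\min\{k,m\}}$. A characterization for each individual sample remains open, as does the sharp form of Theorem 4. We have not optimized the absolute constants.

## 9 Conclusion

The cost of the max-operator in Multi-class SVM is bounded by the Gaussian width of a bag of $k$ random inputs. The resulting bound is data-dependent and is free of the class size on every domain of finite Gaussian width. On Euclidean balls, it gives the exact worst-case order of the Rademacher complexity in the dimension, the class size and the sample size.
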